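# Confusion Matrix Oracle Inequalities for Multiclass Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machart and Ralaivola proposed to judge a multiclass predictor by the operator norm of its confusion matrix, and asked for stable algorithms that control this norm. The guarantees published since then need a number of examples *per class* that is polynomial in the number $Q$ of classes. We give a polynomial-time kernel algorithm for which logarithmically many suffice. It satisfies a matrix oracle inequality: as a quadratic form on nonnegative vectors, its confusion matrix is at most half the hinge confusion matrix of every kernel predictor, up to a small remainder. In particular, a single classifier competes, inside each of the $2^Q$ subsets of classes, with the best predictor designed for that subset. The rate is optimal up to a logarithmic factor. A subsampled version is confusion stable, with a trade-off between stability and accuracy that is also optimal up to such a factor. In contrast, every kernel machine with deterministic predictions, including the usual multiclass SVMs, needs $\Omega(\sqrt Q)$ examples per class.

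## 1 Introduction

Many classification problems have thousands of classes and a modest number of examples in each. The misclassification rate says little about such problems: two classes can be completely confused at a cost of order $1/Q$. The confusion matrix does reveal this failure, and so does its operator norm.

Machart and Ralaivola [16] began the statistical study of this norm. They adapted uniform stability [3] to matrix-valued losses and bounded the gap between empirical and true confusion matrices. For the SVMs of Lee, Lin and Wahba [14] and of Weston and Watkins [23], their bounds scale as $Q^{5/2}/\sqrt{m^*}$ and $Q^3/\sqrt{m^*}$, where $m^*$ is the size of the smallest class. The PAC-Bayesian bound of Morvant, Koço and Ralaivola [17] requires $m^*>8Q$, as do its recent descendants [12, 24]. Online and boosting algorithms have been designed around the confusion norm [19, 13]. Consistent methods exist for general convex functions of the confusion matrix [18], with bounds polynomial in $Q$. A logarithmic dependence on $Q$ is known for scalar risks [15], but these do not detect one confused pair.

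We construct a randomized classifier $g$ whose $0$–$1$ confusion matrix satisfies
$$\|\mathcal C(g)\|\le\|\mathcal C^{\rm WW}(h)\|+O\Big(\big(1+\max_q\|h_q\|\big)\sqrt{\ln(m)/m^*}\Big)$$
for every kernel predictor $h$. Here $\mathcal C^{\rm WW}(h)$ is the confusion matrix for the Weston–Watkins hinge loss and $m$ is the sample size. This is a consequence of a stronger statement, in which $h$ may be chosen separately for each weighting of the classes. That statement also lifts the restriction to $m^*$ noted in [16]: the remainder for a set of classes is governed by the sizes of those classes.

The method draws on several earlier ideas.

- Choosing predictions so that a potential cannot grow is defensive forecasting [22]. Its kernel versions [6, 8] control a Hilbert norm, which here would cost a factor $\sqrt Q$.
- Trace exponentials come from matrix concentration [1, 21]. Foster, Rakhlin and Sridharan [9] used one with a variance term for online matrix prediction.
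- Spectral relaxations of exponentially large comparator families appear in [11, 4].
- Balancing flows between actions is familiar from internal regret [2].

Our contribution is a *reversibility* condition on the flow of mistakes. It allows comparison with all subsets of classes at once. It also lets us charge the variance created by predicting a label to the examples that carry that label, which is what removes the dependence on $Q$.

Section 2 gives the setting. Section 3 presents the algorithm, the main theorem and its proof. Section 4 proves the lower bounds, treats stability, and covers other losses. Section 5 concludes.

## 2 Confusion Loss

### 2.1 Notation

The labels are $1,\dots,Q$, with $Q\ge2$, and $\mathbb E_q$ is the expectation over an input $X$ of class $q$. As in [16], we condition on the training labels. The sample thus consists of independent inputs, $m_q$ of them from class $q$. We write
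$$m=\sum_qm_q,\qquad m^*=\min_qm_q,\qquad d_q=m_q^{-1/2},\qquad D=\operatorname{diag}(d_1,\dots,d_Q).$$
For a set $S$ of labels, $m_S$ is the harmonic mean of $(m_q)_{q\in S}$. The symbol $\|\cdot\|$ denotes a Hilbert norm for vectors and the operator norm for operators, and $\preceq$ is the semidefinite order.

Let $\mathcal H$ be a separable reproducing kernel Hilbert space whose kernel $k$ is measurable and satisfies $k(x,x)\le1$. For $h\in\mathcal H^Q$ we put $|h|=\max_q\|h_q\|$. The constraint $|h|\le R$ allows $\sum_q\|h_q\|^2$ to be as large as $QR^2$.

A *classifier* is a map $g$ from inputs to probability vectors; it predicts $q$ with probability $g_q(x)$. Confusion matrices have zero diagonal, and for $p\ne q$,
$$\mathcal C(g)_{pq}=\mathbb E_p\,g_q(X),\qquad \mathcal C^{\rm WW}(h)_{pq}=\mathbb E_p\big(1-h_p(X)+h_q(X)\big)_+.$$
A problem is *$R$-separable* if $\mathcal C^{\rm WW}(h)=0$ for some $h$ with $|h|\le R$.

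### 2.2 Quadratic Form versus Operator Norm

The norm reports only the worst part of a problem. If two classes are indistinguishable, a classifier with near-optimal norm is free to confuse many easy pairs as well. We therefore study the whole quadratic form $u\mapsto u^\top\mathcal C(g)u$ on $\mathbb R_+^Q$.

This form controls the norm. Since $\mathcal C=\mathcal C(g)$ has nonnegative entries, the Perron–Frobenius theorem gives
$$\|\mathcal C\|\le\|\mathcal C+\mathcal C^\top\|=2\max_{u\ge0,\ \|u\|=1}u^\top\mathcal Cu.\tag{1}$$
It also contains the *confusion inside $S$*,
$$\operatorname{err}_S(g)=\frac1{|S|}\sum_{p,q\in S}\mathcal C(g)_{pq}=\frac{\mathbf 1_S^\top\mathcal C(g)\mathbf 1_S}{|S|}.$$
This is the probability that an input from a uniformly chosen class of $S$ receives another label of $S$. When $S$ is the set of all labels, it is the balanced error.

## 3 Deriving Oracle Inequalities on the Confusion Matrix

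### 3.1 Reversibility

Suppose that $g$ labels some inputs of class $p$ as $q$, and that a competitor gets them right. To answer the competitor, we would like to point to an equal mass of class $q$ at the same inputs, which it must get wrong. Our predictions therefore come with coefficients $r_{qp}$ that designate this mass.

Fix a parameter $K\in[1,m]$. The value $K=1$ suffices for everything except Corollary 1(b).

**Definition 1.** An *action* is a pair $\alpha=(\pi,r)$, where $\pi$ is a probability vector and the numbers $r_{pq}\ge0$, $p\ne q$, satisfy
$$\sum_{q\ne p}r_{pq}\le K,\qquad \pi_q+r_{pq}\le1,\qquad r_{pq}\le\pi_p+\frac1{K+1}.\tag{2}$$
The actions form a polytope $\mathcal P$. An action is *reversible* for $\nu\in\mathbb R_+^Q$ if $\nu_p\pi_q=\nu_qr_{qp}$ for all $p\ne q$.

**Lemma 1.** *Every nonzero $\nu\in\mathbb R_+^Q$ has a reversible action.*

*Proof.* Normalize $\nu$ to sum to one, and let $j$ index a largest coordinate. If $\nu_j\le1/(K+1)$, take $\pi=\nu$ and $r_{pq}=\nu_q$. Then (2) holds because $2\nu_q\le2/(K+1)\le1$.

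Otherwise take $\pi=e_j$, $r_{jq}=\nu_q/\nu_j$, and $r_{pq}=0$ for $p\ne j$. Then (2) holds because $r_{jq}\le1$ and $\sum_qr_{jq}=(1-\nu_j)/\nu_j<K$. In both cases reversibility is immediate. ∎

### 3.2 A Noncommutative Potential

We use three standard facts (see [21]).

- The Golden–Thompson inequality: $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}(e^Ae^B)$ for symmetric matrices.
- For self-adjoint operators, $(A+B)^2\preceq2A^2+2B^2$, and $e^A\preceq I+A+A^2$ when $\|A\|\le1$.
- The top of the spectrum of the dilation $\mathfrak D(A)=\begin{pmatrix}0&A\\A^*&0\end{pmatrix}$ equals $\|A\|$.

Let $\mathcal F=\mathbb R\oplus\mathcal H$ and $\phi(x)=(1,k(x,\cdot))/\sqrt2$. We view $f\in\mathcal F$ as the function $f(x)=\langle f,\phi(x)\rangle$. For $c\in\mathbb R$ and $h\in\mathcal H$, the function $c+h$ is represented by $\sqrt2(c,h)$. The rank-one operator $\Phi(x)=\phi(x)\phi(x)^*$ satisfies $\Phi^2\preceq\Phi\preceq I$.

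Given an action $\alpha$ and a label $y$, let $a(\alpha,y)$ be the $Q\times Q$ matrix whose only nonzero entries are, for $q\ne y$,
$$a_{yq}=\gamma_{yq}\pi_q,\qquad a_{qy}=-\gamma_{yq}r_{yq},\qquad\text{where }\ \gamma_{yq}=\frac{d_y^2}{\sqrt K\,(d_y+d_q)}.$$
It records the contribution of one example to the defect of reversibility. Its square will be bounded by the diagonal matrix
$$\lambda(\alpha,y)=d_y^2\Big(e_ye_y^\top+\sum_{q\ne y}\big(\pi_q/K+r_{yq}\big)e_qe_q^\top\Big).$$
On $\mathbb R^2\otimes\mathbb R^Q\otimes\mathcal F$, define the following functions of $(\alpha,x,y)$:
$$N=\mathfrak D(a)\otimes\Phi(x),\qquad V=I_2\otimes\lambda\otimes\Phi(x),\qquad U=d_y^2\,I_2\otimes e_ye_y^\top\otimes\Phi(x).$$
Finally, given $\delta\in(0,1)$, put $L=\ln(m^2/\delta)$, $\theta=\sqrt L/4$, and
$$G=\theta N+\theta^2(3V-32U),\qquad \Gamma=\theta N+\theta^2(6V-18U).$$

**Algorithm 1.** Set $Z_0=0$ and $T=\lfloor m/2\rfloor$. For $t=1,\dots,T$:

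1. Let $\alpha_t$ be the rule that maps an input $x$ to a solution, accurate to within $1/m$, of
$$\min_{\alpha\in\mathcal P}\ \max_y\ \operatorname{Tr}\big(e^{Z_{t-1}}\Gamma(\alpha,x,y)\big).\tag{3}$$
2. Draw $y_t=q$ with probability $m_q/m$, and let $x_t$ be the next unused example of that class. If none is left, stop and return the uniform classifier.
3. Set $Z_t=Z_{t-1}+G(\alpha_t(x_t),x_t,y_t)$.

Return the classifier $g$ defined by $(g,r)=\frac1T\sum_t\alpha_t$.

Since $\Gamma$ is affine in $\alpha$, (3) is a linear program of size $O(Q^2)$, which we solve by a fixed deterministic procedure. Its data involve only the span of the features of $x_1,\dots,x_{t-1},x$. They are obtained from the Gram matrix and one matrix exponential of order at most $2Qt$. To predict at $x$, draw $t$ uniformly and sample a label from the first component of $\alpha_t(x)$. Training and prediction thus take $\operatorname{poly}(m)$ arithmetic operations and kernel evaluations.

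### 3.3 Oracle Inequality

**Theorem 1 (Confusion oracle inequality).** *Assume $m^*\ge10L$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies, for all $u\in\mathbb R_+^Q$ and all $h\in\mathcal H^Q$,*
$$u^\top\mathcal C(g)u\le\tfrac12\,u^\top\mathcal C^{\rm WW}(h)u+132\,(1+|h|)\sqrt{KL}\,\|u\|\,\|Du\|.\tag{4}$$
*In particular, for $K=1$ and on the same event,*
$$\|\mathcal C(g)\|\le\inf_h\Big\{\|\mathcal C^{\rm WW}(h)\|+264\,(1+|h|)\sqrt{L/m^*}\Big\},\tag{5}$$
*and, for every nonempty set $S$ of labels,*
$$\operatorname{err}_S(g)\le\inf_h\Big\{\frac1{2|S|}\sum_{p,q\in S}\mathcal C^{\rm WW}(h)_{pq}+132\,(1+|h|)\sqrt{L/m_S}\Big\}.\tag{6}$$

*Sketch.* The full proof, in Section 3.4, has three steps.

1. **Potential.** By Lemma 1 and the minimax theorem, the value of (3) is nonpositive. Hence $Z_T$ is bounded above on every sample.
2. **Concentration.** A matrix martingale transfers this bound to the population. Thus $(g,r)$ is approximately reversible in operator norm.
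3. **Comparison.** Reversibility charges each mistake of $g$ to the loss of $h$.

*Remark 1.* The algorithm knows neither $|h|$ nor $S$. In (6), only the scores $(h_q)_{q\in S}$ matter, and they may change with $S$. Any set of classes that is $R$-separable on its own has confusion $O((1+R)\sqrt{L/m_S})$, however noisy the remaining classes are.

*Remark 2.* The factor $\frac12$ in (4) cannot be lowered. For two identical classes, $u=(1,1)$ and $h=0$, every classifier has $u^\top\mathcal C(g)u=1=\frac12u^\top\mathcal C^{\rm WW}(h)u$. Theorem 3 shows that the remainder in (5) is optimal up to the factor $\sqrt L$.

### 3.4 Proof of Theorem 1

Put $\rho=\theta^2/m^*\le1/160$. The assumption gives $m\ge40\ln m$, so $m\ge100$ and $L\ge2$.

**Lemma 2.** *For all $(\alpha,x,y)$,*
$$N^2\preceq V,\qquad 0\preceq U\preceq V\preceq I/m^*,\qquad \operatorname{Tr}V\le6Kd_y^2,\qquad e^G\preceq I+\Gamma.$$

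*Proof.* We have $\gamma_{yq}^2\le d_y^2/K$. By (2) and the Cauchy–Schwarz inequality, for $v\in\mathbb R^Q$ and with sums over $q\ne y$,
$$\|av\|^2=\Big(\sum\gamma_{yq}\pi_qv_q\Big)^2+v_y^2\sum\gamma_{yq}^2r_{yq}^2\le\frac{d_y^2}K\Big(\sum\pi_qv_q^2+Kv_y^2\Big),$$
$$\|a^\top v\|^2=v_y^2\sum\gamma_{yq}^2\pi_q^2+\Big(\sum\gamma_{yq}r_{yq}v_q\Big)^2\le\frac{d_y^2}K\Big(v_y^2+K\sum r_{yq}v_q^2\Big).$$
Both are at most $v^\top\lambda v$, so $N^2\preceq V$. By (2), the entries of $\lambda$ are at most $d_y^2$ and sum to at most $(2+K)d_y^2$. This gives the next two claims.

It follows that $\|G\|\le\sqrt\rho+32\rho<1$. Since $U$ and $V$ commute and are positive,
$$G^2\preceq2\theta^2N^2+2\theta^4(9V^2+1024U^2)\preceq\theta^2\big((2+18\rho)V+2048\rho U\big).$$
As $5+18\rho\le6$ and $32-2048\rho\ge18$, we get $e^G\preceq I+G+G^2\preceq I+\Gamma$. ∎

For the analysis, extend the sample of each class to an infinite independent sequence, so that the algorithm never stops early. The pairs $(x_t,y_t)$ are then independent and identically distributed. Write $N_t,V_t,U_t,G_t,\Gamma_t$ for the operators at $(\alpha_t(x_t),x_t,y_t)$.

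**Lemma 3.** *On every run, $Z_T\preceq LI$.*

*Proof.* We first show that the value of (3) is at most zero. Fix $x$ and a probability vector $\eta$. Let $\alpha$ be reversible for $\nu_y=\eta_yd_y^2$. The $(p,q)$ entry of $\sum_y\eta_ya(\alpha,y)$ is
$$\frac{\nu_p\pi_q-\nu_qr_{qp}}{\sqrt K(d_p+d_q)}=0.$$
Using reversibility twice more, the $q$th diagonal entry of $\sum_y\eta_y\lambda(\alpha,y)$ is
$$\nu_q+\frac1K\sum_{y\ne q}\nu_y\pi_q+\sum_{y\ne q}\nu_yr_{yq}=\nu_q\Big(1+\frac1K\sum_{y\ne q}r_{qy}+\sum_{y\ne q}\pi_y\Big)\le3\nu_q.$$
Thus $\sum_y\eta_yN=0$ and $\sum_y\eta_yV\preceq3\sum_y\eta_yU$, so $\sum_y\eta_y\Gamma\preceq0$. Since $e^{Z_{t-1}}\succeq0$, the minimax theorem proves the claim.

All the $G_t$ act on $\mathbb R^2\otimes\mathbb R^Q\otimes\operatorname{span}\{\phi(x_t)\}_{t\le T}$ and vanish on its orthogonal complement. This space has dimension at most $Qm$. Taking traces on it, Golden–Thompson and Lemma 2 give
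$$\operatorname{Tr}e^{Z_t}\le\operatorname{Tr}e^{Z_{t-1}}+\operatorname{Tr}(e^{Z_{t-1}}\Gamma_t)\le\operatorname{Tr}e^{Z_{t-1}}+1/m.$$
Hence $\operatorname{Tr}e^{Z_T}\le Qm+1\le m^2\le e^L$. ∎

Let $\mathbb E^{(t)}$ denote the conditional expectation given the first $t-1$ pairs, and set
$$Y_t=\theta\big(\mathbb E^{(t)}N_t-N_t\big)-3\theta^2V_t,\qquad Y=\sum_{t=1}^TY_t.$$

**Lemma 4.** *With probability at least $1-\delta/2$, $Y\preceq LI$.*

*Proof.* By Lemma 2, $\|Y_t\|\le2\sqrt\rho+3\rho<1$ and $\mathbb E^{(t)}(N_t-\mathbb E^{(t)}N_t)^2\preceq\mathbb E^{(t)}V_t$. Therefore
$$\mathbb E^{(t)}(Y_t+Y_t^2)\preceq\theta^2(-3+2+18\rho)\,\mathbb E^{(t)}V_t\preceq0.$$
Let $P$ be a fixed orthogonal projection of finite rank, and work on its range. Since $(PY_tP)^2\preceq PY_t^2P$, we have $\mathbb E^{(t)}e^{PY_tP}\preceq I$. Iterating Golden–Thompson gives $\mathbb E\operatorname{Tr}e^{PYP}\le\operatorname{rank}P$.

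To remove the dimension, let $\psi(s)=e^s-1-s\ge0$. Using $\mathbb E\,d_{y_t}^2=Q/m$, $Qm^*\le m$ and $K\le m$,
$$\mathbb E\operatorname{Tr}\psi(PYP)\le-\mathbb E\operatorname{Tr}(PYP)\le3\theta^2\sum_t\mathbb E\operatorname{Tr}V_t\le9KQ\theta^2\le\frac{m^2}{16}.$$
As $\psi(L)\ge e^L/2$, Markov's inequality shows that $PYP$ has an eigenvalue above $L$ with probability at most $\delta/8$. Let $P$ increase strongly to the identity. These events then increase to the event that $Y\preceq LI$ fails. ∎

The next lemma is the central statement of the proof. Consider arrays $F=(F_{pq})$ of functions that are finite sums
$$F_{pq}(x)=\sum_jf^j_p(x)\,\tilde f^j_q(x),\qquad f^j,\tilde f^j\in\mathcal F^Q.$$
Let $[F]$ be the infimum of $\sum_j\max_p\|f_p^j\|\max_q\|\tilde f_q^j\|$ over such representations.

**Lemma 5 (Approximate reversibility).** *With probability at least $1-\delta$, for all such $F$ and all $u\in\mathbb R^Q$,*
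$$\Big|\sum_{p\ne q}u_pu_q\big(\mathbb E_p[g_qF_{pq}]-\mathbb E_q[r_{qp}F_{pq}]\big)\Big|\le[F]\,\Delta(u),\qquad \Delta(u):=66\sqrt{KL}\,\|u\|\,\|Du\|.$$

*Proof.* The number of draws of label $q$ is binomial with mean at most $m_q/2$. By the Chernoff bound, it exceeds $m_q$ with probability at most $e^{-m_q/6}\le\delta/m^2$. So with probability at least $1-\delta$, no class runs out and the conclusion of Lemma 4 holds.

On this event the extended run is the actual run, and $\sum_tU_t\preceq I$. Adding Lemmas 3 and 4 gives
$$\theta\sum_t\mathbb E^{(t)}N_t-32\theta^2\sum_tU_t=Y+Z_T\preceq2LI.$$
Hence $\sum_t\mathbb E^{(t)}N_t\preceq(32\theta+2L/\theta)I=16\sqrt L\,I$.

Since $N$ is linear in the action, $\sum_t\mathbb E^{(t)}N_t=\frac Tm\mathfrak D(M)$. Here $M$ is the operator on $\mathcal F^Q$ with zero diagonal blocks and
$$M_{pq}=\frac{\mathbb E_p[g_q\Phi]-\mathbb E_q[r_{qp}\Phi]}{\sqrt K(d_p+d_q)}.$$
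Thus $\|M\|\le16\sqrt L\,m/T\le33\sqrt L$.

Now take a single product $F_{pq}=f_p\tilde f_q$, and put $\xi=(u_pf_p)_p$ and $\tilde\xi=(u_q\tilde f_q)_q$. The sum in the statement equals
$$\sqrt K\big(\langle D\xi,M\tilde\xi\rangle+\langle\xi,MD\tilde\xi\rangle\big).$$
Its absolute value is at most $\max_p\|f_p\|\max_q\|\tilde f_q\|\,\Delta(u)$. Summing over the products completes the proof. ∎

We can now conclude. Write $g_q=g_q(1-F_{pq})+g_qF_{pq}$, apply Lemma 5 to the second part, and exchange $p$ and $q$ in the resulting sum. This gives
$$u^\top\mathcal C(g)u\le\sum_{p\ne q}u_pu_q\,\mathbb E_p\big[g_q(1-F_{pq})+r_{pq}F_{qp}\big]+[F]\,\Delta(u).\tag{7}$$
Choose
$$F_{pq}=\tfrac12(1+h_p-h_q)=\big(\tfrac14+\tfrac12h_p\big)\cdot1+1\cdot\big(\tfrac14-\tfrac12h_q\big),$$
for which $[F]\le1+2|h|$. The integrand in (7) becomes
$$\tfrac12(g_q+r_{pq})(1-h_p+h_q).\tag{8}$$
The pair $(g(x),r(x))$ lies in the convex set $\mathcal P$, so $0\le g_q+r_{pq}\le1$. This proves (4). Inequality (5) follows from (1), and (6) follows by taking $u=\mathbf 1_S$. ∎

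## 4 Analysis of Existing Algorithms and Losses

In the two lower bounds below, the inputs lie in the unit ball of $\ell^2$, the kernel is linear, and each class has $n\ge2$ examples. Vectors written $e$ with distinct indices or primes are orthonormal.

### 4.1 Hilbert Space Regularized Algorithms

Call a learner a *deterministic kernel machine* if its predicted label at $x$ is a function of the values $k(x,x_i)$ at the training inputs. The function may depend on the sample in any way. By the representer theorem, this covers the SVMs of [14, 23, 5] with any class weights and regularization. It also covers scores obtained by regularized minimization of an empirical confusion norm.

**Proposition 1.** *There is a $3$-separable problem on which every deterministic kernel machine has*
$$\mathbb E\|\mathcal C(g)\|\ge\tfrac14\min\big\{1,\sqrt{Q-1}/n\big\}.$$

*Proof.* Class $Q$ is uniform on the $2n$ points $(e_0+e_j')/\sqrt2$. Each class $q<Q$ puts mass $1/(2n)$ on $z_q=(e_0+e_q'')/\sqrt2$ and the rest on $e_q$. The scores $h_Q=\sqrt2e_0$ and $h_q=e_q+2\sqrt2e_q''$ show that the problem is $3$-separable.

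The unseen points of class $Q$ and the unseen points $z_q$ all have the same kernel values with the sample. They therefore receive a common label $c$. If $c\ne Q$, then $\mathcal C(g)_{Qc}\ge\frac12$. If $c=Q$, then column $Q$ has norm at least $\sqrt W/(2n)$, where $W$ counts the unseen $z_q$. In both cases,
$$\|\mathcal C(g)\|\ge\frac W{2(Q-1)}\min\big\{1,\sqrt{Q-1}/n\big\}.$$
It remains to note that $\mathbb EW\ge(Q-1)/2$. ∎

On this problem, Algorithm 1 reaches any fixed accuracy with $n=O(\ln Q)$.

### 4.2 Confusion Stable Algorithms

For the losses $\ell_q(g,x,y)=g_q(x)$, the definition of [16] reads as follows. A map $\mathcal A$ from samples to classifiers is *confusion stable with constant $B$* if, whenever each class has at least two examples, deleting an example of class $y$ changes the vector $(g_q(x))_{q\ne y}$ by at most $B/m_y$ in Euclidean norm, for every $x$.

We obtain stability by subsampling, as in [7]. From each class, draw a uniformly random ordered subsample of size $\min\{b,m_q\}$. Run Algorithm 1 on it with $K=1$ and $\delta=1/(Qb)$. Let $\mathcal A^b$ return the mean of the resulting classifier over all these random choices. A prediction of $\mathcal A^b$ can be sampled by performing one such run.

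**Theorem 2.** *The algorithm $\mathcal A^b$ is confusion stable with $B=\sqrt2\,b$. If $m^*\ge b\ge30\ln(Qb)$, its output satisfies*
$$\mathbb E\|\mathcal C(g)\|\le\inf_h\Big\{\|\mathcal C^{\rm WW}(h)\|+460\,(1+|h|)\sqrt{\ln(Qb)/b}\Big\}.$$

*Proof.* Two probability vectors are at distance at most $\sqrt2$, which gives stability when $m_y\le b$. If $m_y>b$, the deleted example is selected with probability $b/m_y$. Given that it is not selected, the subsample has the same law as after the deletion. This gives stability in that case too.

Each subsample has the law of a sample with $b$ examples per class. Apply (5) with $L=3\ln(Qb)$, use $\|\mathcal C\|\le\sqrt Q$ on the failure event, and conclude by convexity of the norm. ∎

This answers the first question of [16]. The next theorem shows that neither the rate nor the stability constant can be improved beyond a logarithmic factor, even without noise.

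**Theorem 3.** *Let $R\ge5$, $b\ge R^2$ and $Q\ge1000\,b/R^2$. Let $\mathcal A$ be a learning algorithm. Suppose that either $n\le b$, or $n$ is arbitrary and $\mathcal A$ is confusion stable with constant $b$. Then, on some $R$-separable problem,*
$$\mathbb E\|\mathcal C(g)\|\ge\frac R{80\sqrt b}.$$

*Proof.* By convexity, we may average out any internal randomness of $\mathcal A$. Put
$$\kappa=\lfloor R^2/24\rfloor,\qquad s=\lceil16b/\kappa\rceil,\qquad J=8n+1.$$
Then $16\le s\le816\,b/R^2$ and $s+1\le Q$.

*Step 1: a random problem.* Form $n_0=\lfloor Q/(s+1)\rfloor$ disjoint groups of classes, each with one *hub* and $s$ *leaves*. There are $n_0s\ge Q/4$ leaves. Each remaining class $c$ is concentrated on $e_c$ and has score $h_c=e_c$.

For a leaf $q$ with hub $p$, consider the points
$$x_{qij}=(e_p+e_q+e_{qij})/\sqrt3,\qquad i\le\kappa,\ j\le J.$$
Choose the indices $\sigma_{qi}$ independently and uniformly in $\{1,\dots,J\}$. Hub $p$ is uniform on the $s\kappa$ points $x_{qi\sigma_{qi}}$ of its group. Leaf $q$ is uniform on its other $\kappa(J-1)$ points. Take
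$$h_p=\sqrt3\,e_p,\qquad h_q=2\sqrt3\Big(e_q-\sum_ie_{qi\sigma_{qi}}\Big).$$
At $x_{qij}$, the hub has score $1$. Leaf $q$ has score $0$ if the point belongs to the hub and $2$ otherwise. All other scores vanish. Since $12(1+\kappa)\le R^2$, the problem is $R$-separable.

*Step 2: a coupling.* Fix $(q,i)$, and let $\tau$ be uniform among the indices other than $\sigma_{qi}$. With expectations also over the problem, set
$$\mu_{qi}=\mathbb E\,g_q(x_{qi\sigma_{qi}}),\qquad \beta_{qi}=\mathbb E\,g_q(x_{qi\tau}).$$
Exchange the points $x_{qi\sigma_{qi}}$ and $x_{qi\tau}$ wherever they occur in the sample, and let $g'$ be the new output. The new sample is drawn from the problem in which $\tau$ replaces $\sigma_{qi}$. By symmetry, $\beta_{qi}=\mathbb E\,g'_q(x_{qi\sigma_{qi}})$.

The exchange alters the examples of the leaf with probability at most $n/(J-1)=1/8$. It alters $n/(s\kappa)$ examples of the hub on average.

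- If $n\le b$, the hub examples are altered with probability at most $1/16$.
- If $\mathcal A$ is stable, each replacement of a hub example changes $g_q$ by at most $2b/n$. The expected total change is at most $2b/(s\kappa)\le1/8$.

In both cases $\beta_{qi}-\mu_{qi}\le1/4$. The averages over $(q,i)$ therefore satisfy $\bar\mu+(1-\bar\beta)\ge3/4$.

*Step 3: two blocks.* The $n_0\times n_0s$ block of $\mathcal C(g)$ with hub rows and leaf columns has expected sum at least $n_0\bar\mu$. Testing against indicator vectors gives $\mathbb E\|\mathcal C(g)\|\ge\bar\mu/\sqrt s$.

The $n_0s\times Q$ block of leaf rows has expected sum $n_0s(1-\bar\beta)$. This gives $\mathbb E\|\mathcal C(g)\|\ge(1-\bar\beta)/2\ge(1-\bar\beta)/\sqrt s$.

Averaging the two bounds yields $\mathbb E\|\mathcal C(g)\|\ge3/(8\sqrt s)\ge R/(80\sqrt b)$. The same inequality then holds for some fixed $\sigma$. ∎

*Remark 3.* A stability bound such as that of [16] pays a term of order at least $B/n$. By Theorem 3, when $Q$ is large, any worst-case guarantee on $\|\mathcal C(g)\|$ containing that term is of order at least $\min_B\max\{R/\sqrt B,\,B/n\}=(R^2/n)^{1/3}$. The rate $n^{-1/2}$ of Theorem 1 therefore cannot be certified in this way.

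### 4.3 Crammer–Singer and Lee–Lin–Wahba Models

Inequality (7) holds for all arrays $F$ at once, so the same classifier competes with other losses. For a set $S$ of size $s\ge2$, define the balanced risks
$$\operatorname{CS}_S(h)=\frac1s\sum_{p\in S}\mathbb E_p\max_{q\in S\setminus p}(1-h_p+h_q)_+,$$
$$\operatorname{LLW}_S(h)=\frac{s-1}{s^2}\sum_{p\in S}\mathbb E_p\sum_{q\in S\setminus p}\Big(h_q+\frac1{s-1}\Big)_+.$$
With this normalization, the infimum of $\operatorname{LLW}_S$ over measurable scores that sum to zero on $S$ is the balanced Bayes error of the problem restricted to $S$ [14].

**Corollary 1.** *On the event of Lemma 5, the following hold for all $S$ and $h$.*

*(a) If $K=1$, then $\operatorname{err}_S(g)\le\operatorname{CS}_S(h)+132(1+|h|)\sqrt{L/m_S}$.*

*(b) If $\sum_{q\in S}h_q=0$, then*
$$\operatorname{err}_S(g)\le\Big(1+\frac1{K+1}\Big)\operatorname{LLW}_S(h)+132(1+|h|)\sqrt{KL/m_S}.$$

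*Proof.* Take $u=\mathbf 1_S$ in (7). For (a), the nonnegative weights $\frac12(g_q+r_{pq})$ in (8) sum over $q$ to at most one.

For (b), let $f_q=(1+(s-1)h_q)/s$, so that $\sum_{q\in S}f_q=1$. Take $F_{pq}=f_p$, for which $[F]\le2(1+|h|)$. Write $g(S\setminus p)=\sum_{q\in S\setminus p}g_q$. Then
$$\sum_{q\in S\setminus p}\big(g_q(1-f_p)+r_{pq}f_q\big)=\sum_{q\in S\setminus p}\big(g(S\setminus p)+r_{pq}\big)f_q.$$
Since $g(S\setminus p)\le1-g_p$, the last constraint in (2) puts each coefficient in $[0,1+1/(K+1)]$. Bounding $f_q$ by its positive part gives the claim. ∎

With $K=(m^*/L)^{1/3}$, and since $\operatorname{err}_S\le1$, part (b) gives leading constant one on every subset, with remainder $O((1+|h|)(L/m^*)^{1/3})$.

### 4.4 Margin Errors

The benchmark need not be convex. Let the inputs lie in the unit ball of a separable Hilbert space. For vectors $w_1,\dots,w_Q$ in that ball, let $\mathcal C^\gamma(w)_{pq}$, $p\ne q$, be the probability under class $p$ that $\langle w_p-w_q,X\rangle<\gamma$. Following Shalev-Shwartz, Shamir and Sridharan [20], we use the kernel $k(x,x')=1/(2-\langle x,x'\rangle)$.

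**Corollary 2.** *There is an absolute constant $c$ such that, for $K=1$ and on the event of Lemma 5, all $w$, $u\in\mathbb R_+^Q$, $\gamma\in(0,1)$ and $\varepsilon\in(0,\frac12)$ satisfy*
$$(1-\varepsilon)\,u^\top\mathcal C(g)u\le u^\top\mathcal C^\gamma(w)u+\varepsilon^{-c/\gamma}\sqrt L\,\|u\|\,\|Du\|.$$

*Proof.* There is an odd polynomial $P$ of degree $\ell=O(\gamma^{-1}\ln(1/\varepsilon))$ with $|P|\le1$ on $[-2,2]$ and $P\ge1-\varepsilon$ on $[\gamma,2]$ [10, Lemma 25]. Expanding in Chebyshev polynomials shows that the absolute values of its coefficients sum to $e^{O(\ell)}$. Put
$$F_{pq}(x)=\tfrac12\big(1+P(\langle w_p-w_q,x\rangle)\big).$$
Since $k=\sum_j2^{-j-1}\langle x,x'\rangle^j$, the function $\langle w_p,\cdot\rangle^j$ has norm at most $2^{(j+1)/2}$ in $\mathcal H$. The binomial formula then gives $[F]\le e^{O(\ell)}$.

As $F_{qp}=1-F_{pq}$, the integrand in (7) is $(g_q+r_{pq})(1-F_{pq})$. It is at most
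$$\mathbf 1\{\langle w_p-w_q,x\rangle<\gamma\}+\tfrac\varepsilon2(g_q+r_{pq}).$$
Lemma 5 with the constant array $1$ gives $\sum_{p\ne q}u_pu_q\mathbb E_p[g_q+r_{pq}]\le2u^\top\mathcal C(g)u+2\Delta(u)$. Substitute into (7) and rearrange. ∎

## 5 Discussion and Conclusion

A polynomial-time learner can control its confusion matrix from logarithmically many examples per class, and can do so inside every subset of classes at once. For kernel machines, this requires randomized predictions. Confusion stability can be imposed, at a price in accuracy of order $R/\sqrt B$ up to a logarithm.

The guarantees have limits. They compare with surrogate or margin losses, so we do not claim convergence to the smallest $0$–$1$ confusion norm over all classifiers. They also do not bound the worst-class error, because the errors of one class may be spread thinly over many labels.

Several questions remain. Can the factor $\sqrt L$ be separated from $|h|$ in (5)? Can Corollary 1(b) hold efficiently with leading constant one and a square-root rate? Can the matrix exponential be sketched, so that the cost approaches that of an SVM?
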